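# Tight Positions: When a Spherical Embedding Gains a Full Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverse stereographic projection turns data in $\mathbb R^d$ into spherical data. Its parameters can be tuned by maximizing the angle-based intrinsic dimensionality (ABID) of the result, which is at most $d+1$. We ask when an affine preprocessing attains this bound exactly. For log-concave distributions the best possible ABID is $d+1-(\kappa-1)_+^2+O(d^{-1/2})$, where $4d\kappa$ is the variance of the squared norm after whitening. The bound is attained below $\kappa=1$ and missed above it, up to a window of width $O(d^{-1/2})$. Simplices lie inside this window. We nevertheless prove that the uniform distribution on every convex body of sufficiently large dimension attains $d+1$ exactly, in at least two ways. For $n$ Gaussian samples, with $n$ proportional to $d$, we prove a sharp threshold at $n=2d$.

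## 1 Introduction

Algorithms for spherical data usually benefit from data that is well spread over the sphere. Thordsen and Schubert (2024) open such algorithms to data in $\mathbb R^d$ through an inverse stereographic projection, and choose its scale by maximizing the ABID of the embedded data. In their experiments the embedding gains about one dimension. The largest conceivable value is $d+1$, which means that the embedded data has the same second moment in every direction. We ask whether this value can be reached when any invertible affine map may precede the embedding. Modulo orthogonal maps, this is a system of $d(d+3)/2$ equations in exactly as many unknowns.

For the radial projection $x\mapsto x/|x|$, the analogous question has a classical answer. A suitable linear map exists for every distribution with a density and for any $n\ge d$ points in general position (Tyler, 1987; Barthe, 1998; Forster, 2002). For the stereographic projection, Hersch's (1970) centering argument controls the first moments. Second moments appear in stereographic Monte Carlo methods, where whitening places the target near the equator (Yang et al., 2022; Bell et al., 2024). A recent scheme approximately matches the vertical variance by means of an additional projection parameter (*Beyond Optimal Scaling*, 2026). We know of no earlier result that decides when the second moments can be matched exactly.

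We show that the answer is governed by the sharp thin-shell constants of Chen and Klartag (2026), and our main tool is Letwin's (2026) extension of their inequality. We first determine the optimal ABID of log-concave distributions. The constant $8$ for this class turns out to be exactly what is needed to keep $d$ dimensions asymptotically. The constant $4$ for convex bodies is exactly the threshold for gaining one more. We settle this borderline case with a radial map that preserves convexity. We then turn to finite Gaussian datasets, and finally to the choice of the scale.

## 2 Hyperspherical Embeddings and Tight Positions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. The embedding into the unit sphere $\mathcal S_d\subset\mathbb R^{d+1}$ is
$$S(x)=\frac{(2x,\;1-|x|^2)}{1+|x|^2}.$$
The embedding of Thordsen and Schubert with the standard direction and scale $s$ is $S(x/s)$. With other directions it is, up to an orthogonal map, $S(Tx)$ for an affine $T$.

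**Definition 1 (ABID).** For a random vector $Y\in\mathcal S_d$ with an independent copy $Y'$, let $\mathrm{ABID}(Y)=1/\mathbb E\langle Y,Y'\rangle^2$ (Thordsen and Schubert, 2020). A dataset is identified with its empirical distribution.

Put $G=d\,\mathbb E[YY^T]$ and $\Delta=\|G-\frac d{d+1}I\|_F^2$. Since $\operatorname{tr}G=d$ and $\mathrm{ABID}(Y)=d^2/\|G\|_F^2$,
$$d+1-\mathrm{ABID}(Y)=\frac{(d+1)^2\Delta}{d^2+(d+1)\Delta}.\tag{1}$$

**Definition 2 (Tight Position).** An invertible affine map $T$ is a *tight position* of $X$ if $\mathrm{ABID}(S(TX))=d+1$. For a dataset, this says that the embedded points form a unit-norm tight frame.

A random vector is *log-concave* if it has a log-concave density, and *whitened* if it has mean $0$ and covariance $I$.

**Definition 3 (Shell Index).** The *shell index* of $X$ is $\kappa=\operatorname{Var}(|\tilde X|^2)/(4d)$, where $\tilde X$ is a whitened affine image of $X$.

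We use two known inequalities. Let $Z$ be a centered linear image of a log-concave vector, with covariance $\Sigma$. For every symmetric $M$,
$$\operatorname{Var}\langle MZ,Z\rangle\le 8\operatorname{tr}\big((M\Sigma)^2\big)\tag{2}$$
(Letwin, 2026, Theorem 1.2). In particular $\kappa\le2$, which is due to Chen and Klartag (2026). Further, every polynomial $f$ of degree at most two in a log-concave vector satisfies
$$\|f\|_{L^q}\le C_q\|f\|_{L^2}\qquad(2\le q<\infty)\tag{3}$$
with $C_q$ independent of the dimension (Carbery and Wright, 2001).

Below, $C$ and $d_0$ denote sufficiently large absolute constants.

## 3 Embedded Log-Concave Distributions

Whitened log-concave data, scaled by $d^{-1/2}$, lands near the equator, and its height has variance about $\kappa/d$. A tight position requires a mean squared height of $1/(d+1)$. A smaller variance can be made up by shifting the data towards a pole. The next theorem shows that no affine map can compensate for a larger one.

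**Theorem 1 (Optimal ABID).** Let $X$ be log-concave in $\mathbb R^d$ with $d\ge d_0$. Then, with $T$ ranging over invertible affine maps,
$$\Big|\sup_T\mathrm{ABID}(S(TX))-\big(d+1-(\kappa-1)_+^2\big)\Big|\le\frac C{\sqrt d}.$$
A tight position exists if $\kappa\le1-C/\sqrt d$, and none exists if $\kappa\ge1+C/\sqrt d$.

*Proof idea.* Every nearly optimal map is close to a whitening, which gives the upper bound. A fixed point argument yields either a tight position or an "equatorial" configuration in which only the mean squared height can be too large. The complete proof is in Appendix A.1.

Gaussians have $\kappa=1/2$, so they have a tight position. Independent Laplace coordinates have $\kappa=5/4$ and asymptotically miss the bound by $1/16$.

**Corollary 2 (No Loss of Dimension).** For $d\ge d_0$, every log-concave $X$ satisfies $\sup_T\mathrm{ABID}(S(TX))\ge d-C/\sqrt d$. For independent exponential coordinates the supremum is $d+O(d^{-1/2})$.

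*Proof.* We have $\kappa\le2$, with equality for exponential coordinates. ∎

## 4 Embedded Convex Bodies

Among uniform distributions on convex bodies, the simplex has the largest shell index (Chen and Klartag, 2026, Corollary 1.3), namely
$$\kappa=\frac{(d+1)^2}{(d+3)(d+4)}=1-\frac5d+O(d^{-2}).$$
This lies inside the window that Theorem 1 leaves open, so terms of order $1/d$ decide the question.

**Theorem 3 (Tight Position of Convex Bodies).** For $d\ge d_0$, the uniform distribution on any convex body in $\mathbb R^d$ has at least two tight positions that do not differ by an orthogonal map.

*Proof idea.* The embedding reweights second moments by $(1+|x|^2)^{-2}$. Near the equator and up to third-order terms, this weight is proportional to the Jacobian of a radial map that preserves convexity. We apply a sharp variance bound, of size $4d-20$, to the image body. Undoing the radial map adds $16$, while an equatorial configuration needs a variance of at least $4d$. The complete proof is in Appendix A.2.

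The class of distributions cannot be enlarged much. The product of a $(d-j)$-dimensional simplex with $j$ independent exponentials has $\kappa=1+j/d-O(1/d)$. By Theorem 1 it has no tight position once $j$ is a large enough multiple of $\sqrt d$.

**Corollary 4 (Large Samples).** Let $x_1,x_2,\dots$ be independent and uniform on a convex body in $\mathbb R^d$ with $d\ge d_0$. Almost surely, $\{x_1,\dots,x_n\}$ has a tight position for all large $n$.

This is also proved in Appendix A.2. We have not computed $d_0$, and the following statement remains unproved.

**Hypothesis 5 (All Dimensions).** Every convex body, in every dimension, has a tight position.

## 5 Embedded Gaussian Datasets

Corollary 4 does not say how many samples are needed. For Gaussian data we can locate the transition.

**Theorem 6 (Sample Threshold).** Let $x_1,\dots,x_n$ be independent samples of a nondegenerate Gaussian in $\mathbb R^d$, where $d\to\infty$ and $d/n\to y_0\in(0,1)$. The probability that the dataset has a tight position tends to $1$ if $y_0<1/2$, and to $0$ if $y_0>1/2$.

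*Proof idea.* We take the $n$ heights as unknowns. To first order, the leverage scores of the dataset determine the heights up to a common shift, and force their variance to be $1/(2(1-y_0)d)$. This must not exceed the required mean square $1/(d+1)$. The complete proof is in Appendix A.3.

## 6 Parameter Choice

Thordsen and Schubert center the data and vary only $s$, starting from the mean norm. For whitened log-concave data the mean norm is $\sqrt d+O(d^{-1/2})$, and the same estimates describe the ABID near this value.

**Proposition 7 (Scale Profile).** Let $X$ be whitened and log-concave, and let $\chi=\big|\mathbb E[|X|^2X]\big|^2/(4d)$. As $d\to\infty$, uniformly for bounded $\eta$,
$$\mathrm{ABID}\Big(S\Big(\frac X{\sqrt d+\eta}\Big)\Big)=d+1-(\kappa+\eta^2-1)^2-2\chi+O(d^{-1/2}).$$

The proof is in Appendix A.1. For $\kappa<1$, the mean norm thus lies in a dip between two peaks at $s\approx\sqrt d\pm\sqrt{1-\kappa}$. For Gaussian data the dip has height $d+3/4+o(1)$. For exponential coordinates the profile peaks at $d-2+o(1)$, two dimensions below the affine optimum.

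## 7 Conclusion

Unlike the radial projection, the stereographic embedding cannot always be made isotropic by preprocessing. For log-concave data the obstruction is a single fourth moment, which also determines the optimal ABID. All convex bodies of large dimension avoid the obstruction, and Gaussian datasets avoid it above two samples per dimension. Our existence proofs are topological, so efficient computation of tight positions remains open, as does Hypothesis 5.

## A Appendix

### A.1 Log-Concave Distributions

In A.1 and A.2, $X$ is whitened and log-concave, $d$ is large, and $\epsilon=d^{-1/2}$. For $U=AX+b$ with a square, possibly singular matrix $A$, put
$$W=\tfrac\epsilon2(|U|^2-d),\qquad w=(1+\epsilon W)^{-2}.$$
Since $\epsilon W\ge-1/2$, we have $w\le4$ and $|w-1|\le6\epsilon|W|$. Moreover,
$$S(\epsilon U)=\epsilon\sqrt w\,(U,-W),\qquad G=\mathbb E\left[w\begin{pmatrix}UU^T&-WU\\-WU^T&W^2\end{pmatrix}\right].\tag{4}$$
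Let $\nu$ be the probability measure given by $\mathbb E_\nu f=\mathbb E[wf]/\mathbb Ew$. We call $U$ *tame* if $\|A^TA-I\|_F\le R$ and $|b|\le R$ for a constant $R$. Implied constants may depend on $R$. We write $f=O_*(t)$ if $\|f\|_{L^q}=O_q(t)$ for every finite $q$, under the original distribution.

**Lemma A (Reweighting).** If $U$ is tame, then $W=O_*(1)$, $w=1+O_*(\epsilon)$, and
$$|\mathbb E_\nu X|=O(\epsilon),\qquad\|\operatorname{Cov}_\nu X-I\|_F=O(\epsilon),\qquad\operatorname{Var}_\nu W=\kappa+O(\epsilon).$$

*Proof.* The difference
$$|U|^2-|X|^2=\langle(A^TA-I)X,X\rangle+2\langle b,AX\rangle+|b|^2$$
has mean $O(\sqrt d)$ and, by (2), variance $O(1)$. Hence $\mathbb EW=O(1)$ and $\operatorname{Var}W=\kappa+O(\epsilon)$. Now (3) gives the first two claims.

By Cauchy–Schwarz, $|\mathbb E_\nu g-\mathbb Eg|\le O(\epsilon)\sqrt{\operatorname{Var}g}$. Apply this to $\langle\theta,X\rangle$ with $|\theta|=1$, to $\langle MX,X\rangle$ with $\|M\|_F=1$, and to $W$ and $W^2$. All of these have variance $O(1)$. ∎

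**Lemma B (Good Maps Are Tame).** If $S(\epsilon U)$ has $\Delta\le2$, then $U$ is tame with an absolute $R$.

*Proof.* We have $G\preceq3I$, so $\mathbb E[wW^2]\le3$. By (3) and the Paley–Zygmund inequality, $|W|\ge t:=\|W\|_{L^2}/2$ with probability at least an absolute $c_0>0$. Since $\sqrt w\,|W|\ge|W|/(1+\epsilon|W|)$, we get $t/(1+\epsilon t)\le\sqrt{3/c_0}$. For large $d$ this forces $t=O(1)$, and so $w=1+O_*(\epsilon)$.

For $\ell=\langle\theta,U\rangle$ with $|\theta|=1$, (3) now gives
$$3\ge\mathbb E[w\ell^2]\ge\mathbb E\ell^2-\|w-1\|_{L^2}\|\ell\|_{L^4}^2\ge\tfrac12\mathbb E\ell^2.$$
Thus $AA^T+bb^T\preceq6I$. By (2), $\operatorname{Var}\langle MU,U\rangle=O(1)$ whenever $\|M\|_F=1$, and therefore
$$\big\|\mathbb E[wUU^T]-(\mathbb Ew)(AA^T+bb^T)\big\|_F=O(\epsilon).$$
Also $\|\mathbb E[wUU^T]-I\|_F=O(1)$ because $\Delta\le2$, and $|\mathbb Ew-1|\,\|AA^T+bb^T\|_F=O(1)$. Hence $\|A^TA-I\|_F=\|AA^T-I\|_F=O(1)$. ∎

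The next lemma uses reweighted whitening equations like those of Maronna (1976). For $|c|\le1$, let $B_c=(I-cc^T)^{1/2}$.

**Lemma C (Dichotomy).** For each $\sigma\in\{-1,1\}$, at least one of the following holds.

(a) There is a tight position $X\mapsto\epsilon U$ with $\sigma\,\mathbb E_\nu W<0$.

(b) There is a tame $U=B_c\xi+c$, with absolute $R$, where $\xi$ is an invertible affine image of $X$ that is whitened under $\nu$, and
$$\mathbb E_\nu[UU^T]=I,\qquad\mathbb E_\nu W=0,\qquad\mathbb E_\nu[WU]=0,\qquad\mathbb E_\nu W^2\ge1.$$

*Proof.* Let $\mathcal D$ be the compact convex set of tuples $(a,\Sigma,c,\eta)$ with $|a|\le1$, $\Sigma$ symmetric, $\|\Sigma-I\|_F\le\frac12$, $|c|\le1$ and $0\le\eta\le2$. To each tuple assign
$$m=1-2\sigma\epsilon\eta,\qquad\xi=\Sigma^{-1/2}(X-a),\qquad U=\sqrt m\,(B_c\xi+c).$$
Since $\|\Sigma^{-1}-I\|_F\le1$ and $|m-1|\sqrt d\le4$, all these $U$ are tame with one absolute $R$. Consider the continuous map
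$$(a,\Sigma,c,\eta)\mapsto\Big(\mathbb E_\nu X,\ \operatorname{Cov}_\nu X,\ \Pi\big(c+\sigma\mathbb E_\nu[WU]\big),\ \Pi'\big(\eta+m-\mathbb E_\nu W^2\big)\Big),\tag{5}$$
where $\Pi$ and $\Pi'$ are the nearest-point projections onto the unit ball and onto $[0,2]$. By Lemma A it maps $\mathcal D$ into itself, so Brouwer's theorem gives a fixed point.

At this point $\xi$ is whitened under $\nu$. Hence $\mathbb E_\nu[UU^T]=mI$ and $\mathbb E_\nu W=-\sigma\eta$.

The third component gives $\sigma\mathbb E_\nu[WU]=tc$ with $t\ge0$, and $t=0$ unless $|c|=1$. If $|c|=1$, then $\langle c,U\rangle=\sqrt m$ is constant. So $t=-\eta\sqrt m$, which forces $t=\eta=0$. Thus $\mathbb E_\nu[WU]=0$ in all cases, and $\eta>0$ implies $|c|<1$.

In the fourth component, $\eta=2$ would require $m\ge\mathbb E_\nu W^2\ge4$, which is false. If $0<\eta<2$, then $\mathbb E_\nu W^2=m$. In that case $G$ is a multiple of $I$ by (4) and $B_c$ is invertible, so (a) holds. If $\eta=0$, then $\mathbb E_\nu W^2\ge m=1$, so (b) holds. ∎

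**Proof of Theorem 1.** For tame $U$, Lemma A gives $G_{d+1,d+1}=(\mathbb Ew)\,\mathbb E_\nu W^2\ge\kappa-O(\epsilon)$. By Lemma B and $\kappa\le2$, every $U$ therefore satisfies
$$\Delta\ge\big(\kappa-1-O(\epsilon)\big)_+^2.$$
With (1), this proves the upper bound on the ABID and the nonexistence claim.

In case (a) of Lemma C the lower bound is immediate. In case (b), $V=\mathbb E_\nu W^2$ satisfies $1\le V=\kappa+O(\epsilon)$ by Lemma A. This is impossible if $\kappa\le1-C\epsilon$, which proves the existence claim. It also gives $V-1=(\kappa-1)_++O(\epsilon)$. Since $G$ is proportional to $\operatorname{diag}(I,V)$,
$$\mathrm{ABID}(S(\epsilon U))=\frac{(d+V)^2}{d+V^2}=d+1-\frac{d(V-1)^2}{d+V^2}.$$
The ABID is continuous in $(A,b)$, so invertible maps approach this value even if $B_c$ is singular. ∎

**Proof of Proposition 7.** The vector $U=X/(1+\epsilon\eta)$ is tame, and $W=W_0-\eta+O_*(\epsilon)$ with $W_0=\frac\epsilon2(|X|^2-d)$. By Lemma A, the last diagonal entry of $G$ is $\kappa+\eta^2+O(\epsilon)$, and the off-diagonal block is within $O(\epsilon)$ of $-\mathbb E[W_0X]$. The upper block is within $O(\epsilon)$ of a scalar matrix $gI$ in Frobenius norm, and $\operatorname{tr}G=d$ gives $g=1+O(1/d)$. Thus $\Delta=(\kappa+\eta^2-1)^2+2\chi+O(\epsilon)$, and (1) applies. ∎

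### A.2 Convex Bodies

We first combine (2) with the cone construction used by Chen and Klartag (2026, Lemma 4.2).

**Lemma D (Variance on Convex Bodies).** Let $Z$ be centered and uniform on a convex body in $\mathbb R^d$. Let $B$ be a $d\times d$ matrix and $\Lambda=\operatorname{Cov}(BZ)$. Then
$$\operatorname{Var}|BZ|^2\le\frac{4(d+1)}{(d+3)(d+4)}\Big(2(d+2)\operatorname{tr}(\Lambda^2)-\frac{d+3}d(\operatorname{tr}\Lambda)^2\Big).$$

*Proof.* Let $k=d+1$ and $\tau=\operatorname{tr}\Lambda$, and let $\Gamma$ be an independent Gamma variable of shape $k$. The vector $(\Gamma Z,\Gamma)$ is supported on a convex cone, with density proportional to $e^{-t}$ at $(z,t)$, so it is log-concave. The centered vector $(\Gamma BZ,\Gamma-k)$ has covariance $\operatorname{diag}(k(k+1)\Lambda,k)$. Applying (2) to $\Gamma^2|BZ|^2+\beta(\Gamma-k)^2$ and conditioning on $\Gamma$ gives
$$\mathbb E\Gamma^4\cdot\operatorname{Var}|BZ|^2+\operatorname{Var}\big(\tau\Gamma^2+\beta(\Gamma-k)^2\big)\le8k^2(k+1)^2\operatorname{tr}(\Lambda^2)+8k^2\beta^2.$$
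Here $\mathbb E\Gamma^4=k(k+1)(k+2)(k+3)$, and the second variance equals
$$k(k+1)(4k+6)\tau^2+12k(k+1)\tau\beta+2k(k+3)\beta^2.$$
The choice $\beta=(k+1)\tau/(k-1)$ yields the claim. ∎

**Lemma E (Radial Map).** Let $K$ be a convex body with $0$ in its interior. Let $N=\lambda+\varphi$, where $\lambda>0$ and $\varphi\ge0$ is convex and positively homogeneous on $\mathbb R^d$. If $\xi$ has density proportional to $N^{-(d+1)}$ on $K$, then $\xi/N(\xi)$ is uniform on a convex body.

*Proof.* If $g$ is the gauge of $K$, then $\lambda g+\varphi$ is the gauge of a convex body $K'$. Along a unit direction $\theta$, the map is $r\mapsto r'=r/(\lambda+r\varphi(\theta))$. It sends $[0,1/g(\theta)]$ bijectively onto $[0,1/(\lambda g(\theta)+\varphi(\theta))]$, and
$$(r')^{d-1}dr'=\lambda N^{-(d+1)}r^{d-1}dr.$$
By polar coordinates, the image is uniform on $K'$. ∎

**Proof of Theorem 3.** It suffices to exclude case (b) of Lemma C. Then (a) holds for both signs, and the two positions are inequivalent because orthogonal maps do not change $W$.

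Assume (b), and put $B=B_c$, $\alpha=|c|^2$ and $Q=|B\xi|^2-d$. From $B\xi=U-c$ we get
$$Q=2\sqrt d\,W-2\langle c,U\rangle+\alpha=O_*(\epsilon^{-1}).$$
Under $\nu$, the variable $W$ is centered and uncorrelated with $U$. Hence
$$\operatorname{Var}_\nu Q\ge4d\,\mathbb E_\nu W^2\ge4d.\tag{6}$$

*Step 1: replacing the weight.* Define
$$r=\epsilon|B\xi|,\qquad\zeta=\langle c,B\xi\rangle+\frac\alpha2,\qquad\rho=r+\epsilon^2\zeta-1,\qquad N=1+\frac{2\rho}{d+1}.$$
Since $|\langle c,B\xi\rangle|\le|B\xi|$, we have $\rho\ge-1$, and $N$ is a function of $\xi$ of the form required by Lemma E. Also $\zeta=O_*(1)$ and $|r-1|\le|r^2-1|=\epsilon^2|Q|$, so $\rho=O_*(\epsilon)$. From $1+2\epsilon W=r^2+2\epsilon^2\zeta$ we obtain
$$(1+\rho)^2=1+2\epsilon W+2\epsilon^2\zeta(r-1)+\epsilon^4\zeta^2=1+2\epsilon W+O_*(\epsilon^3).$$
The function $t^{-2}$ is Lipschitz on $t\ge\frac12$. The two functions of $\rho$ expanded next have uniformly bounded third derivatives on $\rho\ge-1$. Therefore
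$$w=(1+\rho+\rho^2/2)^{-2}+O_*(\epsilon^3)=1-2\rho+2\rho^2+O_*(\epsilon^3),$$
$$N^{-(d+1)}=1-2\rho+2\tfrac{d+2}{d+1}\rho^2+O_*(\epsilon^3)=w+O_*(\epsilon^3).$$
Let $\pi$ be the original distribution reweighted by $N^{-(d+1)}$. Relative to the original distribution, $\pi$ and $\nu$ have uniformly bounded densities that differ by $O_*(\epsilon^3)$. In particular,
$$\operatorname{Var}_\pi Q=\operatorname{Var}_\nu Q+O(\epsilon).\tag{7}$$

*Step 2: the image body.* Under the original distribution, $\xi$ is uniform on a convex body. This body has $0=\mathbb E_\nu\xi$ in its interior. By Lemma E, $\xi/N$ is uniform on a convex body under $\pi$. Let $\mu$ and $\Lambda$ be the mean and covariance of $B\xi/N$ under $\pi$.

For $|\theta|=\|M\|_F=1$, tameness, (2) and (3) give $\langle\theta,B\xi\rangle=O_*(1)$ and $\langle MB\xi,B\xi\rangle=O_*(\epsilon^{-1})$. We also have $N^{-1}=1+O_*(\epsilon^3)$. Under $\nu$, the vector $B\xi$ has mean $0$ and covariance $I-cc^T$. Comparing the two measures gives
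$$|\mu|=O(\epsilon^3),\qquad\|\Lambda-(I-cc^T)\|_F=O(\epsilon^2).$$
So $\operatorname{tr}\Lambda=d-\alpha+O(\epsilon)$ and $\operatorname{tr}(\Lambda^2)=d-2\alpha+\alpha^2+O(\epsilon)$. The bracket in Lemma D then equals $d(d+1)-2d\alpha(1-\alpha)+O(\sqrt d)$. As $0\le\alpha\le1$,
$$\operatorname{Var}_\pi\big|B\xi/N-\mu\big|^2\le\frac{4d(d+1)^2}{(d+3)(d+4)}+O(\epsilon)=4d-20+O(\epsilon).\tag{8}$$

*Step 3: undoing the radial map.* The identity $r-1=\frac12\epsilon^2Q-\frac12(r-1)^2$ gives $N=1+\epsilon^4Q+O_*(\epsilon^4)$. Hence
$$\big|B\xi/N-\mu\big|^2=\frac{d+Q}{N^2}+O_*(\epsilon^2)=d+\Big(1-\frac2d\Big)Q+O_*(\epsilon^2).$$
Since $Q=O_*(\epsilon^{-1})$, the error term changes the variance by $O(\epsilon)$. By (7) and (8),
$$\operatorname{Var}_\nu Q\le\Big(1-\frac2d\Big)^{-2}(4d-20)+O(\epsilon)=4d-4+O(\epsilon).$$
For large $d$ this contradicts (6). ∎

**Proof of Corollary 4.** Whiten the body, and form the map (5) with the empirical distribution in place of $X$. The integrands are jointly continuous on compact sets. By the uniform law of large numbers, this map almost surely converges uniformly on $\mathcal D$ to the population map. By Lemma A it therefore maps $\mathcal D$ into itself for large $n$, and has a fixed point.

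The analysis of fixed points in Lemma C did not use log-concavity, so a fixed point with $\eta>0$ gives a tight position. Fixed points with $\eta=0$ for infinitely many $n$ would accumulate at a fixed point of the population map with $\eta=0$. That is case (b), which we have excluded. ∎

### A.3 Gaussian Datasets

Put $y=(d+1)/n$ and $\gamma=y(1-y)$. Constants may now depend on $y_0$. Squares of vectors and the product $\circ$ of matrices are entrywise, and $\|\cdot\|_q$ is the $\ell_q$ norm. We write $\operatorname{diag}$ for the diagonal of a matrix and $\operatorname{Diag}$ for the diagonal matrix of a vector.

Let $F\subset\mathbb R^n$ consist of the vectors $(\ell(x_i))_i$ with $\ell$ affine. Almost surely $\dim F=d+1$. For $h\in(-1,\infty)^n$, let $P_h$ be the orthogonal projection onto $F_h=(I+\operatorname{Diag}h)F$. Put
$$P=P_0,\qquad p=\operatorname{diag}P-y\mathbf 1,\qquad L=\operatorname{Diag}(\operatorname{diag}P)-P\circ P.$$
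Note that $p\perp\mathbf 1$.

**Lemma F (Height Equations).** The vector $h$ of last coordinates in a tight position satisfies $|h|^2=1/y$ and, for some unit vector $\psi$,
$$\operatorname{diag}P_h-y\mathbf 1=\psi^2-yh^2.\tag{9}$$
Conversely, let $h\in(-1,\infty)^n$ satisfy $|h|^2=1/y$, $\langle h,\mathbf 1\rangle>0$, and (9) with $\psi=P_hh/|P_hh|$. Then a tight position exists.

*Proof.* The embedded points are $((1+h_i)Tx_i,h_i)$. Tightness means that the matrix with these rows has orthogonal columns of squared length $1/y$. Its first $d$ columns then span a hyperplane of $F_h$. If $\psi\in F_h$ is a unit normal of this hyperplane, the projection $P_h-\psi\psi^T$ onto it has diagonal $y(\mathbf 1-h^2)$. This is (9).

For the converse, note that $\mathbf 1+h\in F_h$ and $\langle\mathbf 1+h,h\rangle>0$. So $F_h\cap h^\perp$ is a hyperplane of $F_h$ with normal $\psi$, and it does not contain $\mathbf 1+h$. Choose an orthogonal basis of it with squared lengths $1/y$, and write the $j$-th vector as $((1+h_i)T_j(x_i))_i$ with $T_j$ affine. The functions $1,T_1,\dots,T_d$ are linearly independent, so $T=(T_1,\dots,T_d)$ is invertible. By (9), each $((1+h_i)Tx_i,h_i)$ is a unit vector, and hence equals $S(Tx_i)$. The columns are orthogonal and of equal length by construction. ∎

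An expansion similar to the next one underlies the analysis of Tyler's estimator by Zhang et al. (2016).

**Lemma G (Linearization).** If $\|h\|_\infty$ is below a small absolute constant, then
$$\|P_h-P\|_{\rm op}=O(\|h\|_\infty),\qquad\big|\operatorname{diag}(P_h-P)-2Lh\big|=O(\|h\|_4^2).$$

*Proof.* Write $P=VV^T$ with $V^TV=I$, and let $H=\operatorname{Diag}h$. Then
$$P_h=(I+H)V\big(I+V^T(2H+H^2)V\big)^{-1}V^T(I+H).$$
Expand this in powers of $H$. The linear term is $HP+PH-2PHP$, whose diagonal is $2Lh$. The terms of degree $j$ are products of $j$ factors $H$ and some factors $P$, and their absolute coefficients sum to at most $C^j$. Each product has operator norm at most $\|h\|_\infty^j$. For $j\ge2$, Hölder's inequality for Schatten norms bounds its Frobenius norm by $\|h\|_4^2\|h\|_\infty^{j-2}$. Summing over $j$ proves both claims. ∎

**Lemma H (Random Projections).** The following quantities tend to $0$ in probability:
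$$|p|^2-2\gamma,\qquad\|p\|_\infty,\qquad\|Pp\|_\infty,\qquad\big\|L-\gamma(I-\mathbf 1\mathbf 1^T/n)\big\|_{\rm op}.$$

*Proof.* By affine invariance we may take standard Gaussian samples. Then $P=P'+qq^T$, where $P'$ is a uniformly random projection of rank $d$ and $q$ is the normalization of $(I-P')\mathbf 1$. We use concentration on $SO(n)$ (Meckes, 2019, Chapter 5): a function of $P'$ that is $1$-Lipschitz in Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cnt^2}$, with $c>0$ absolute.

Let $\delta=n^{-1/2}\log n$ and $e=\mathbf 1/\sqrt n$. With probability tending to $1$, all entries of $P'-yI$ and of $(P'-yI)e$, as well as $e^T(P'-yI)e$, are $O(\delta)$. Hence $\|q\|_\infty$ and $\|p\|_\infty$ are $O(\delta)$. With $p'=\operatorname{diag}P'-(d/n)\mathbf 1$, it follows that
$$|p-p'|=O(\delta),\qquad\|P\circ P-P'\circ P'\|_{\rm op}\le3\|q\|_\infty^2=O(\delta^2).$$

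Each $P'_{ii}$ has the distribution $\mathrm{Beta}(d/2,(n-d)/2)$, so $\mathbb E|p'|^2=2\gamma+o(1)$. Since $|p'|$ is $1$-Lipschitz, the first limit follows.

Conjugating $P'$ by independent random signs preserves its law and fixes $p'$. Up to sign, it turns $(P'p')_i$ into a Rademacher sum with coefficients $P'_{ij}p'_j$, whose squares sum to at most $\|p'\|_\infty^2$. Hoeffding's inequality and a union bound give $\|P'p'\|_\infty\to0$. The third limit follows from $Pp=P'p'+P'(p-p')+\langle q,p\rangle q$.

For the last limit, permutation symmetry and the row sums $\sum_j(P'_{ij})^2=P'_{ii}$ give
$$\big\|\mathbb E[P'\circ P']-y^2I-\gamma\mathbf 1\mathbf 1^T/n\big\|_{\rm op}=O(1/n).$$
It remains to show that $D=P'\circ P'-\mathbb E[P'\circ P']$ tends to $0$ in operator norm. Both terms lie between $0$ and $I$, so $\|D\|_{\rm op}\le1$. By the entry bounds above, the columns of $D$ have length $O(n^{-1/2}\log^2n)$.

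Split a unit vector as $f_1+f_2$, where $f_1$ keeps the entries of absolute value above $n^{-1/4}$. Then $\|f_1\|_1\le n^{1/4}$, so $|Df_1|\to0$ uniformly. The part $f_2$ lies in
$$\mathcal F=\{f:|f|\le1,\ \|f\|_\infty\le n^{-1/4}\}.$$
For fixed $f\in\mathcal F$, the function $f^T(P'\circ P')f=\operatorname{tr}\big((P'\operatorname{Diag}f)^2\big)$ is $2n^{-1/4}$-Lipschitz in $P'$. Thus $|f^TDf|>n^{-1/8}$ has probability at most $2e^{-cn^{5/4}/4}$. A union bound over an $n^{-1/8}$-net of $\mathcal F$ with at most $(3n^{1/8})^n$ points gives $\sup_{\mathcal F}|f^TDf|\le3n^{-1/8}$ with probability tending to $1$. Hence $\|D\|_{\rm op}\to0$. ∎

**Proof of Theorem 6.** We work on events of probability tending to $1$ on which the quantities of Lemma H are uniformly $o(1)$.

*Nonexistence.* Let $h$ be the height vector of a tight position, and put $\tau=\|p\|_\infty^{1/3}=o(1)$. Obtain $\tilde h$ by setting all entries with $|h_i|>\tau$ to zero. At most $j=1/(y\tau^2)$ entries change. So $F_h$ and $F_{\tilde h}$ share a subspace of codimension at most $j$ in each, and $\|\operatorname{diag}(P_h-P_{\tilde h})\|_1\le2j$. The right side of (9) has $\ell_1$ norm at most $2$. Therefore
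$$\big|\langle p,\operatorname{diag}P_{\tilde h}-y\mathbf 1\rangle\big|\le\tau^3(2+2j)=o(1).$$
Since $\|\tilde h\|_4^2\le\tau/\sqrt y$, Lemmas G and H show that this inner product equals $|p|^2+2\gamma\langle p,\tilde h\rangle+o(1)$. By Cauchy–Schwarz, $\sqrt{2\gamma}\le2\gamma/\sqrt y+o(1)$, that is, $1\le2(1-y)+o(1)$. This is impossible for large $n$ if $y_0>1/2$.

*Existence.* Let $y_0<1/2$ and $u_0=-p/(2\gamma)$. Then
$$\frac1y-|u_0|^2=\frac{1-2y}{2\gamma}+o(1)$$
is bounded away from $0$. Let $\mathcal B$ be the closed ball in $\mathbf 1^\perp$ around $u_0$ with a small fixed radius $r$. For $u\in\mathcal B$ put
$$h=u+t\mathbf 1/\sqrt n,\qquad t=\sqrt{1/y-|u|^2}\ge t_0>0,$$
where $t_0$ depends only on $y_0$. By Lemma H and the inequality $\|f\|_4^2\le\|f\|_\infty|f|$, both $\|h\|_4$ and $\|Ph\|_4$ are at most $r+o(1)$. Also $|Ph|\ge t_0$, because $P\mathbf 1=\mathbf 1$. Lemma G gives $|P_hh-Ph|=O(r)+o(1)$. So $\psi=P_hh/|P_hh|$ depends continuously on $u$, and $|\psi^2|=\|\psi\|_4^2=O(r^2)+o(1)$.

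Define
$$\Phi(u)=\operatorname{diag}P_h-y\mathbf 1-\psi^2+yh^2.$$
Its entries sum to zero. By Lemmas G and H, uniformly on $\mathcal B$,
$$|\Phi(u)-2\gamma(u-u_0)|=O(r^2)+o(1).$$
For small $r$ and large $n$, the map $u\mapsto u-\Phi(u)/(2\gamma)$ therefore sends $\mathcal B$ into itself. By Brouwer's theorem $\Phi$ has a zero, and Lemma F turns this zero into a tight position. ∎
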